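# Nearly optimal algorithms for the quadratic semi-assignment problem with partition size coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the assignment of $N$ weighted clients to $M$ related servers, where each client waits for the whole load of its server and the sum of waiting times is minimized. Drwal proved that the problem is polynomially solvable for fixed $M$. For arbitrary $M$, weights and speeds, we give a deterministic $(1+\varepsilon)$-approximation algorithm whose running time is $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ times a fixed polynomial in the input length. An exact solution can be found in $O(N\log N+2^MMN)$ arithmetic operations. We prove that the problem is strongly NP-hard. Assuming the Exponential Time Hypothesis, we also prove that the power $1/2$ of $1/\varepsilon$ cannot be lowered and that $2^M$ cannot be replaced by $2^{o(M)}$.

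**Keywords** Set partition · Approximation schemes · Exact algorithms · Exponential Time Hypothesis

## 1 Introduction

Suppose that $N$ clients, with demands $w_1,\dots,w_N>0$, are to be divided among $M$ servers. Server $j$ needs time $h_j>0$ per unit of demand, so its speed is $1/h_j$. Each client uses one server and, in the worst case, waits until that server has finished all its work. Let $x_{ij}=1$ indicate that client $i$ uses server $j$. Minimizing the total waiting time is the program:

$$\text{minimize}\quad \sum_{j=1}^M h_j\Big(\sum_{i=1}^N x_{ij}\Big)\Big(\sum_{i=1}^N w_ix_{ij}\Big)\tag{1}$$

subject to:

$$\sum_{j=1}^M x_{ij}=1\quad\text{for all } i,\tag{2}$$

$$x_{ij}\in\{0,1\}\quad\text{for all } i,j.\tag{3}$$

The data are rational, clients and servers are listed individually, and $|I|$ denotes the input length.

Drwal [9] treated (1)–(3) as a special quadratic semi-assignment problem. His main theorem is that it is polynomially solvable for every fixed $M$, by examining $O(N^{M-1})$ vectors of block sizes. NP-hardness for unbounded $M$ is asserted in [9], but no reduction is given there. The same objective had been studied by Berenbrink et al. [5] as *utilitarian resource assignment*. They solve it by dynamic programming when there are few distinct speeds or few distinct weights. They also derive approximation schemes when the ratio of the extreme speeds, or of the extreme weights, is bounded. In the latter case the running time is $MN^{O(\varepsilon^{-1}\log(w_{\max}/w_{\min}))}$. For identical servers the problem arises in data broadcasting and is solvable in time $O(MN\log N)$ [2]. We know of no earlier approximation scheme for unrestricted instances. Schemes for load balancing on related machines [10,11] do not apply, because (1) depends on the numbers of clients as well as on the loads.

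Our main result, Theorem 2, is an efficient polynomial time approximation scheme with no restriction on $M$, the weights or the speeds. Theorem 3 shows that the problem is strongly NP-hard and that, under the Exponential Time Hypothesis (ETH), the dependence of the scheme on $\varepsilon$ is essentially optimal. The scheme uses Theorem 1, an exact algorithm that takes $O(N\log N)$ operations for every fixed $M$. That algorithm is the dynamic program of [5] accelerated by matrix searching [1]. Under ETH its exponential dependence on $M$ is also necessary.

Several tools come from other problems. Keeping a moving window of scales, and treating what lies beyond it as divisible, goes back to Hochbaum and Shmoys [11]. Geometric grouping by rank is used in ordered optimization [6]. Chen, Tao and Verschae [7] established the exponent $\sqrt{1/\varepsilon}$ for $\ell_q$-norm load balancing on identical machines, and our lower bound follows their strategy of combining short probabilistically checkable proofs with progression-free sets. The main new ingredient of the scheme is Proposition 2, which describes how an optimal solution spreads its cost over the servers.

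## 2 Main results

Order the data so that $w_1\ge\dots\ge w_N$ and $h_1\le\dots\le h_M$. Only the $N$ fastest servers are needed, so assume $M\le N$. As in [9], a solution is a partition of the clients into possibly empty blocks $S_1,\dots,S_M$. Write

$$k_j=|S_j|,\qquad W_j=\sum_{i\in S_j}w_i,\qquad c_j=k_jW_j,\qquad T_j=h_jW_j .$$

The objective is $\sum_j f_j$, where

$$f_j=h_jc_j=k_jT_j,\tag{4}$$

and OPT denotes its minimum. Call a partition *ordered* if its blocks are intervals of $\{1,\dots,N\}$ and $c_1\ge\dots\ge c_M$. We start from a known observation (cf. [5,9]).

**Proposition 1** *Some optimal partition is ordered.*

*Proof* Fix the block sizes of an optimal partition. A client on server $j$ contributes its weight times $h_jk_j$. By the rearrangement inequality, it is optimal to give consecutive intervals to the servers in nondecreasing order of $h_jk_j$. Now keep these blocks and permute them among the servers. By the same inequality, the order $c_1\ge\dots\ge c_M$ is optimal. □

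**Theorem 1** *Suppose that the times $h_j$ take $\tau$ distinct values, with multiplicities $m_1,\dots,m_\tau$. Then (1)–(3) can be solved in $O\big(N\log N+\tau N\prod_g(m_g+1)\big)$ arithmetic operations. In particular, $O(N\log N+2^MMN)$ operations always suffice.*

*Proof* Let $H_1,\dots,H_\tau$ be the distinct times. Put $L_i=w_1+\dots+w_i$, and for all $0\le a,b\le N$ put $\phi(a,b)=(b-a)(L_b-L_a)\ge0$. Consider walks on $\{0,\dots,N\}$ that start at $0$, in which a step of kind $g$ from $a$ to $b$ costs $H_g\phi(a,b)$. Steps may go backward or stay in place. Let $F(\mathbf u,b)$ be the least cost of a walk to $b$ with exactly $u_g$ steps of kind $g$.

An ordered partition gives a walk to $N$ of the same cost with $\mathbf u=\mathbf m$. Conversely, every client lies in the interval crossed by some step of such a walk. Assigning each client to the server of one such step costs no more than the walk. Hence $F(\mathbf m,N)=\mathrm{OPT}$.

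Walks of one step are evaluated directly. For longer walks,

$$F(\mathbf u,b)=\min_{g:\,u_g>0}\ \min_{0\le a\le N}\{F(\mathbf u-\mathbf e_g,a)+H_g\phi(a,b)\}.$$

For $a<a'$ and $b<b'$,

$$\phi(a,b)+\phi(a',b')-\phi(a,b')-\phi(a',b)=-(b'-b)(L_{a'}-L_a)-(a'-a)(L_{b'}-L_b)\le0 .$$

So for fixed $\mathbf u$ and $g$, the expression in braces is a Monge matrix in $(a,b)$. All column minima of such a matrix can be found in $O(N)$ operations [1]. There are $\prod_g(m_g+1)\le2^M$ vectors $\mathbf u$. □

The order of the servers along the list of clients does have to be searched. For example, take $h=(1,2)$, one client of weight 4 and six clients of weight 1. The optimum is 44, and it places the heaviest client alone on the slower server.

We now turn to approximation. Let $\varepsilon=\delta^2$, where $1/\delta\ge2$ is an integer, and set

$$E=\Big\lceil\log_2\frac{4N^3}{\varepsilon}\Big\rceil+1,\quad Z=\Big\lceil\log_{1+\varepsilon}\frac{N^2}{\varepsilon}\Big\rceil,\quad R=4Z+1,\quad \theta=\frac{\varepsilon}{\min\{N,E+R\}^2},\quad \Lambda=\log_2\frac E\varepsilon .$$

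Then $2^E$ is polynomial in $N/\varepsilon$, and $\log R$ and $\log(1/\theta)$ are $O(\Lambda)$. For $j\ge E$ put

$$y_j=(j-E)h_j .$$

**Proposition 2** *Take an ordered optimal partition and put $c_{M+1}=0$.*

*(a) We have $\sum_{j>E}y_j(c_j-c_{j+1})\le6\,\mathrm{OPT}$. Consequently $y_jc_j\le6\,\mathrm{OPT}$ for all $j>E$.*

*(b) Let $r$ be the last index with $f_r>\theta\,\mathrm{OPT}$, or $0$ if there is none. Then $r\le E+6/\theta$. All but at most $E$ of the servers $1,\dots,r$ lie in $O(\Lambda)$ disjoint subintervals of $[1,r]$, on each of which $h_j$ varies by a factor less than 2.*

*Proof* Note that $T_j\le\mathrm{OPT}$. Give server $j$ *level* $l\in\{1,\dots,E-1\}$ if $2^{-l}\mathrm{OPT}<T_j\le2^{1-l}\mathrm{OPT}$, and level $E$ if $T_j\le2^{1-E}\mathrm{OPT}$. The first server of a level is its *leader*. Put $\eta=\varepsilon\,\mathrm{OPT}/(4N^2)$ and

$$P_b=\sum_{j>b}c_j(h_j-h_{j-1}).$$

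Let $b$ be a non-leader and let $a<b$ be the preceding server of its level. Add $S_b$ to server $a$, and then move every $S_j$ with $j>b$ to server $j-1$. Since $h_ac_b\le f_b$, the first operation raises the cost by at most $h_ak_aW_b+k_bT_a$. The second lowers it by $P_b$. Optimality gives

$$P_b\le\frac{h_a}{h_b}k_aT_b+k_bT_a\le2\frac{h_a}{h_b}f_a+2f_b+\eta .\tag{5}$$

For the last inequality, $T_a$ and $T_b$ are within a factor 2 on levels below $E$. On level $E$ the middle expression is at most $N2^{1-E}\mathrm{OPT}\le\eta$.

(a) Each server plays the role of $a$ at most once, so the sum of $P_b$ over non-leaders is at most $4\,\mathrm{OPT}+N\eta\le5\,\mathrm{OPT}$. The sequence $P_b$ is nonnegative and nonincreasing, and there are at most $E$ leaders. Hence $\sum_{b>E}P_b\le5\,\mathrm{OPT}$. As $y_j-y_{j-1}=h_j+(j-1-E)(h_j-h_{j-1})$, summation by parts yields

$$\sum_{j>E}y_j(c_j-c_{j+1})=\sum_{j>E}c_j(y_j-y_{j-1})=\sum_{j>E}f_j+\sum_{b>E}P_b\le6\,\mathrm{OPT}.$$

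Finally, $y_jc_j\le\sum_{i\ge j}y_i(c_i-c_{i+1})$, because $y$ is increasing.

(b) If $r>E$, then $(r-E)f_r=y_rc_r\le6\,\mathrm{OPT}$, which bounds $r$. For the second claim assume $r\ge1$ and define

$$U_b=\max_{a\le b}\frac{c_ah_a^2}{h_b},\qquad \Phi_b=U_b+2P_b-2\eta .$$

Then $\Phi_1\le3\,\mathrm{OPT}$ and $\Phi_r\ge f_r-2\eta>\theta\,\mathrm{OPT}/2$. For $b<a\le b'$ we have $c_a(h_a-h_b)\le P_b-P_{b'}$, and so

$$c_ah_a^2\le c_bh_b^2+2h_{b'}(P_b-P_{b'}).$$

Thus $U_{b'}\le U_bh_b/h_{b'}+2(P_b-P_{b'})$, that is,

$$\Phi_{b'}\le\Phi_b-(1-h_b/h_{b'})\,U_b\qquad(b<b').$$

In particular $\Phi$ is nonincreasing. For a non-leader $b$, (5) gives $P_b\le4U_b+\eta$, whence $\Phi_b\le9U_b$. So $h_{b'}\ge2h_b$ implies $\Phi_{b'}\le\frac{17}{18}\Phi_b$.

Within $[1,r]$, let $b_1$ be the first non-leader, and let $b_{i+1}$ be the first non-leader with $h_{b_{i+1}}\ge2h_{b_i}$. The bounds on $\Phi_1$ and $\Phi_r$ show that this sequence has at most $1+18\ln(6/\theta)$ terms. The intervals $\{j: b_i\le j\le r,\ h_j<2h_{b_i}\}$ are disjoint and contain all non-leaders up to $r$. □

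We use Proposition 2 to simplify the servers. Each server $j\le E$ forms a *group* by itself. Split the others, from left to right, into maximal groups $[u,v]$ with $y_v\le(1+\delta)y_u$. In such a group,

$$v-u\le\delta(u-E),\qquad h_v-h_u\le\delta h_u .\tag{6}$$

Let $\tilde h_j$ be the average of $h$ over the group of $j$. The sequence $\tilde h$ is nondecreasing and within a factor $1+\delta$ of $h$.

Let $\Pi(p)=\prod_G(|G\cap[1,p]|+1)$, where $G$ runs over the groups. We claim that, for an absolute constant $C$ and with $r$ as in Proposition 2,

$$\Pi(\min\{M,r+E\})\le K:=2^{3E+\lceil C\Lambda^2/\delta\rceil}.\tag{7}$$

Omitting one server divides the product by at most 2. Omit servers $1,\dots,E$, servers $r+1,\dots,r+E$, and the at most $E$ exceptions in Proposition 2(b). The rest lie in $O(\Lambda)$ disjoint intervals $[b,e]\subseteq(E,r]$ with $h_e<2h_b$. Such an interval meets at most $2+\log_{1+\delta}\big(2\frac{e-E}{b-E}\big)$ groups. By disjointness, the ratios $\frac{e-E}{b-E}$ have product at most $6/\theta$. So $O(\Lambda/\delta)$ groups remain, each contributing a factor of at most $1+6/\theta$. This proves (7).

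Let $p\le M$ be the largest index with $\Pi(p)\le K$. It can be computed without knowing $r$. Call servers $1,\dots,p$ *fast*, the next $R$ (or as many as exist) *spare*, and the others *slow*. By (7), either $p=M$ or $p\ge r+E$. Let $I'$ be the instance with times $\tilde h$ and without the spare servers, and let $\mathrm{OPT}'$ be its optimum.

**Proposition 3** *(a) If the blocks of any partition are reassigned to servers $1,\dots,M$ in nonincreasing order of $c_j$, the resulting cost under $h$ is at most the original cost under $\tilde h$.*

*(b) $\mathrm{OPT}'\le(1+12\varepsilon)\,\mathrm{OPT}$.*

*Proof* (a) The reassignment does not increase the cost under $\tilde h$. Afterwards $h$ and $c$ are oppositely ordered, so Chebyshev's sum inequality gives $\sum h_jc_j\le\sum\tilde h_jc_j$ in each group.

(b) Take the partition of Proposition 2. For a group $[u,v]$ with $u>E$, (6) gives

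$$\sum_{j=u}^v(\tilde h_j-h_j)c_j=\sum_{j=u}^{v-1}(\tilde h_j-h_j)(c_j-c_v)\le(v-u)(h_v-h_u)(c_u-c_v)\le\delta^2\sum_{j=u}^{v-1}y_j(c_j-c_{j+1}).$$

By Proposition 2(a), the partition costs at most $(1+6\varepsilon)\mathrm{OPT}$ under $\tilde h$. This settles the case $p=M$.

Otherwise let $J$ be the set of servers with indices in $(p-E,p+R]$. Then $|J|\le\min\{N,E+R\}$, and $f_j\le\theta\,\mathrm{OPT}$ on $J$. For each level $l$, merge the blocks of the set $J_l$ of level-$l$ servers in $J$ onto the first of these servers. Under $h$, the merged block costs at most $(\sum_{J_l}k_j)(\sum_{J_l}T_j)$. For $l<E$ this is at most $2|J|\sum_{J_l}f_j$. For $l=E$ it is at most $N^22^{1-E}\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. The total is at most $(2|J|^2\theta+\varepsilon)\mathrm{OPT}\le3\varepsilon\,\mathrm{OPT}$.

There are at most $E$ merged blocks. Shift them, in order, to the first servers of $J$. No block moves to a slower server, and all spare servers become empty. Under $\tilde h$ the merged blocks cost at most $6\varepsilon\,\mathrm{OPT}$. □

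If there are no slow servers, Theorem 1 solves $I'$ in time $K|I|^{O(1)}$. Assume from now on that slow servers exist. The idea is that, for clients of a given weight, only a few groups of slow servers need to be counted. Slower groups are excluded by Proposition 2(a), and faster ones can be pooled and described by their total speed.

Put $h^*=\tilde h_{p+R+1}$ and treat every spare server as having time $h^*$. This can only overestimate costs. Let $V>0$ be an estimate of $\mathrm{OPT}'$, and put

$$\omega_t=(1+\varepsilon)^{Z+1-t}\,\frac{\varepsilon V}{N^2h^*},\qquad t=1,\dots,Z+1 .$$

Note that $\omega_1\ge V/h^*$. Clients of weight at most $\omega_{Z+1}$ are *light*. For $t\le Z$, clients with weight in $(\omega_{t+1},\omega_t]$ form *class* $t$, and we round their weights up to $\omega_t$. Weights above $\omega_1$ are unchanged.

One spare server is reserved for the light clients, and $3Z$ are reserved for the pool. The other $Z$ spare servers are treated as one additional group. These and the fast servers are called *tracked*.

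A *type* $g$ is a nonempty intersection of a group with the slow servers. It has $m_g$ servers with common time $H_g$ under $\tilde h$. Let $Y_g$ be the value of $y$ at its first server. At class $t$, type $g$ is

- *closed* if $Y_g\omega_t>24(R+1)V$,
- *fluid* if $Y_g\omega_t\le\varepsilon V/E$,
- *active* otherwise.

As $t$ grows, a type passes from closed to active to fluid, possibly skipping stages. By the construction of the groups, $O(\Lambda/\delta)$ types are active at any $t$. Put $q_g=\max\{1,\lfloor\varepsilon m_g/Z\rfloor\}$, so that $m_g/q_g\le2Z/\varepsilon$.

A *plan* consists of the following data.

1. A division of the non-light clients into intervals. For each $t$, one possibly empty interval $X_t$ inside class $t$ is distinguished. The other intervals are given to distinct tracked servers.
2. Nonnegative multiples $n_{tg}$ of $q_g$ with $\sum_tn_{tg}\le m_g$, where $n_{tg}=0$ unless $g$ is active at $t$.
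3. Integers $\sigma_t\ge0$, where $\sigma_t=0$ if no type is fluid at $t$, such that

$$\sum_{t'\le t}\big(\lfloor A_{t'}\rfloor+2-\sigma_{t'}\big)\ge0\qquad(t=1,\dots,Z).\tag{8}$$

Here $A_t$ is the sum of $(m_g-\sum_{t'}n_{t'g})\,h^*/H_g$ over the types that are fluid for the first time at $t$. Thus $A_t$ is the speed released to the pool at $t$, in units of $1/h^*$.

The *price* of a plan is the cost of its tracked intervals plus one term for each $t$. This term is the least cost of distributing $X_t$ among $n_{tg}$ servers of each type $g$ and, if $\sigma_t>0$, one imaginary server of speed $\sigma_t/h^*$. It is infinite if no distribution exists. The weights in $X_t$ are equal, so this is a separable convex allocation problem, solved by adding clients one at a time at least marginal cost.

**Proposition 4** *(a) If $V\ge\mathrm{OPT}'$, some plan has price at most $(1+\varepsilon)(1-\varepsilon)^{-2}\mathrm{OPT}'$.*

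*(b) Any plan of finite price can be converted, in time polynomial in $|I|$ and $1/\varepsilon$, into a partition among all $M$ servers whose cost under $\tilde h$ is at most the price plus $2\varepsilon V$.*

*(c) A plan of least price can be found in time $2^{O(E+\Lambda^2/\delta)}|I|^{O(1)}$.*

*Proof* (a) Take an ordered optimal partition of $I'$, and suppose that a client of weight $w$ uses slow server $j$. Then $w\le V/h^*\le\omega_1$. Server $j$ has position $j-R>E$ in $I'$, so Proposition 2(a), applied to $I'$, gives $(j-R-E)\tilde h_jw\le6V$. Moreover $j-E\le(R+1)(j-R-E)$ and $h_j\le2\tilde h_j$. If the client is in class $t$, then $\omega_t\le2w$, and hence $y_j\omega_t\le24(R+1)V$. So no class uses a type that is closed for it.

Delete the light clients and round the weights. The cost grows by a factor of at most $1+\varepsilon$. Fewer than $Z$ blocks on slow servers meet more than one class, because blocks are intervals. Move these blocks to tracked spare servers, which does not increase the cost. For each $t$, permute the blocks lying wholly inside class $t$ so that those on slow servers are adjacent, and let $X_t$ be their union.

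For $g$ active at $t$, let $\bar n_{tg}$ be the number of servers of type $g$ used by $X_t$. Put $\bar n_{tg}=0$ for all other pairs. Define $n_{tg}=\bar n_{tg}$ if $q_g=1$, and $n_{tg}=q_g\lceil(1-\varepsilon)\bar n_{tg}/q_g\rceil$ otherwise. In the second case $Zq_g\le\varepsilon m_g$, so in both cases

$$n_{tg}\ge(1-\varepsilon)\bar n_{tg},\qquad m_g-\sum_tn_{tg}\ge(1-\varepsilon)\Big(m_g-\sum_t\bar n_{tg}\Big)\ge0 .\tag{9}$$

Let $\bar s_t$ be the total speed of the servers used by $X_t$ whose types are fluid at $t$. Put $\sigma_t=\lceil(1-\varepsilon)h^*\bar s_t\rceil$. The servers counted in $\bar s_1,\dots,\bar s_t$ are distinct, are fluid at $t$, and are not counted in any $\bar n_{t'g}$. By (9), $(1-\varepsilon)h^*\sum_{t'\le t}\bar s_{t'}\le\sum_{t'\le t}A_{t'}$. This implies (8), so we have a plan.

It remains to bound its price. If $x$ clients of $X_t$ used fluid types, they cost at least $\omega_tx^2/\bar s_t$ by the Cauchy–Schwarz inequality. On the imaginary server they cost at most $(1-\varepsilon)^{-1}$ times this amount.

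The least cost of $x$ clients of class $t$ on $n$ servers of type $g$ is $\omega_tH_g\,n\,\psi(x/n)$, where $\psi(z)=(2k+1)z-k(k+1)$ on $[k,k+1]$ for $k=0,1,\dots$. On each such interval $z\psi'(z)\le3\psi(z)$, since $2(2k+1)k\ge3k(k+1)$. Hence $\psi(z)/z^3$ is nonincreasing, and reducing $n$ to $n'$ multiplies the cost by at most $(n/n')^2$. Increasing $n$ does not raise the cost. By (9), each active type therefore loses a factor of at most $(1-\varepsilon)^{-2}$.

(b) The light clients cost at most $h^*N^2\omega_{Z+1}=\varepsilon V$ on their server. Tracked servers and active types are used as the plan prescribes. Only the imaginary servers have to be replaced.

Process $t=1,\dots,Z$, measuring speed in units of $1/h^*$. At step $t$, add to a pool three spare servers and the unused servers of the newly fluid types. Then withdraw servers one at a time until their total speed is at least $\sigma_t$. Each has speed at most 1, so at most $\sigma_t+1$ units are withdrawn. By (8), the supply up to step $t$ is $\sum_{t'\le t}(A_{t'}+3)\ge\sum_{t'\le t}(\sigma_{t'}+1)$. Thus the pool never runs out.

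Let $\sigma_t>0$ and let the imaginary server hold $x$ clients. Let the withdrawn servers have actual speeds $s_j$, with sum $s\ge\sigma_t/h^*$, and put $\mu_j=xs_j/s$. Add a common uniform $\xi\in[0,1)$ to the partial sums of the $\mu_j$, round down, and take differences. This gives nonnegative integers $k_j$ with sum $x$, means $\mu_j$ and variances at most $1/4$. So the best distribution of the $x$ clients, which can be found greedily, costs at most

$$\frac{\omega_tx^2}{s}+\sum_j\frac{\omega_t}{4s_j}.$$

The first term is at most the cost of the imaginary server. For a withdrawn slow server $j$ of type $g$,

$$\frac{\omega_t}{4s_j}\le\frac{(1+\delta)^2Y_g\omega_t}{4(j-E)}\le\frac{\varepsilon V}{E(j-E)} .$$

The final bound also holds for a spare server $j$. Indeed, $\sigma_t>0$ implies that the first slow server is fluid at $t$, and that server has the same time $h^*$ and a larger index. Each server is withdrawn at most once, so these terms sum to at most $\varepsilon V(1+\ln N)/E\le\varepsilon V$.

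(c) Build the plan from left to right. A state records:

- the number of clients covered and the last class $t$ processed;
- the number of used servers in each group of tracked servers;
- the sum $\sum_{t'\le t}n_{t'g}$ for each type active at $t$;
- the left side of (8), which is an integer between $0$ and $N+2Z$.

There are at most $K(2Z/\varepsilon+1)^{O(\Lambda/\delta)}(N+Z)^{O(1)}=2^{O(E+\Lambda^2/\delta)}$ states. One kind of transition gives the next interval to an unused tracked server. The other kind processes class $t+1$. It takes the next, possibly empty, interval as $X_{t+1}$ and chooses the numbers $n_{t+1,g}$ and $\sigma_{t+1}$. The state determines $A_{t+1}$, so the feasibility and price of each transition are computable in polynomial time. Plans correspond to paths in this acyclic graph that cover all non-light clients and end with $t=Z$. A shortest such path gives a plan of least price. □

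Algorithm 1 collects these steps.

**Algorithm 1** Approximation scheme for an arbitrary number of servers.

**Require:** sorted weights and times, accuracy $\varepsilon=\delta^2$
**Ensure:** a partition of cost $(1+O(\varepsilon))\,\mathrm{OPT}$

1. Compute the groups, the times $\tilde h$ and the index $p$.
2. If there are no slow servers, solve $I'$ by Theorem 1 and go to step 4.
3. For each $V=2^ih_1w_1$ with $0\le i\le\lceil2\log_2N\rceil$, find a plan of least price and convert it into a partition. Keep the partition that is cheapest under $\tilde h$.
4. Assign the blocks to servers $1,\dots,M$ in nonincreasing order of $c_j$, and return the result.

**Theorem 2** *For every $0<\varepsilon\le1/2$ and arbitrary $M$, weights and speeds, a solution of (1)–(3) of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}|I|^{O(1)}$. The hidden constants are absolute.*

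*Proof* Since $h_1w_1\le\mathrm{OPT}'\le N^2h_1w_1$, one value in step 3 satisfies $\mathrm{OPT}'\le V\le2\,\mathrm{OPT}'$. By Propositions 3 and 4, the output of Algorithm 1 costs at most

$$\Big(\frac{1+\varepsilon}{(1-\varepsilon)^2}+4\varepsilon\Big)(1+12\varepsilon)\,\mathrm{OPT}=(1+O(\varepsilon))\,\mathrm{OPT}.$$

The running time is $2^{O(E+\Lambda^2/\delta)}|I|^{O(1)}$, and $2^{O(E)}=(N/\varepsilon)^{O(1)}$. If $E\le1/\varepsilon$, then $\Lambda^2/\delta=O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$. Otherwise $\Lambda^2/\delta=O(\sqrt E\log^2E)=O(E)$. Decreasing $\varepsilon$ by a bounded factor, to a number of the form $\delta^2$, completes the proof. □

## 3 Lower bounds

We now examine how far these running times can be improved. ETH states that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{cn})$. We use two known facts. A *$d$-bounded formula* has at most three literals per clause and at most $d$ occurrences of each variable.

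**(F1)** Satisfiability of 3-bounded formulas is NP-complete. Under ETH it cannot be decided in time $2^{o(n)}$, where $n$ is the number of clauses. This follows from the sparsification lemma [12] and the standard replacement of each variable by a cycle of copies.

**(F2)** There are constants $d$ and $\gamma_0>0$, and a polynomial time map from 3-CNF formulas of size $n_0$ to $d$-bounded formulas with at most $n_0\log^{O(1)}n_0$ clauses, with the following property. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least a $\gamma_0$ fraction of the new clauses. This is Dinur's quasi-linear PCP theorem [8], combined with the occurrence reduction of [13].

The reduction passes through an auxiliary problem. A *filling instance* has $M$ items with positive integer sizes $s_j$ and $m$ bins with positive integer targets $B_t$, where $\sum_js_j=\sum_tB_t=\Sigma$. Its *discrepancy* is the minimum of $\sum_t|B_t-\text{load of bin }t|$ over all assignments of the items to bins.

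**Proposition 5** *Given a filling instance and an integer $\ell\ge1$ with $8\ell^2\le\min_js_j$, one can construct an instance of (1)–(3) with $M$ servers and $N\le\ell e^{2m/\ell}\Sigma$ clients, in time polynomial in $N$, with the following properties. If the discrepancy is zero, then $\mathrm{OPT}=\Sigma$. If it is at least $\Delta$, where $0\le\Delta\le M$, then*

$$\mathrm{OPT}\ge\Sigma\Big(1+\frac{\Delta^2}{9M^2s_{\max}^2}\Big).$$

*Proof* Item $j$ becomes a server with $h_j=1/s_j$. Put $a_1=\ell$ and $a_{t+1}=\lceil(1+1/\ell)a_t\rceil\le(1+2/\ell)a_t$. Bin $t$ becomes $a_tB_t$ clients of weight $1/a_t^2$. Suppose that all bins can be filled exactly. If item $j$ lies in bin $t$, give server $j$ exactly $a_ts_j$ clients of that bin. It then costs $s_j$, and the total is $\Sigma$.

Now take any partition, and let server $j$ hold $a_t\mu_{jt}$ clients of bin $t$. Then $\sum_j\mu_{jt}=B_t$. Put

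$$\mu_j=\sum_t\mu_{jt},\qquad u_j=|\mu_j-s_j|,\qquad e_j=\mu_j-\max_t\mu_{jt}.$$

For $t<t'$ we have $(a_{t'}-a_t)^2/(a_ta_{t'})\ge1/(2\ell^2)$. Also $\sum_{t<t'}\mu_{jt}\mu_{jt'}=\frac12(\mu_j^2-\sum_t\mu_{jt}^2)\ge\mu_je_j/2$. Therefore

$$c_j=\mu_j^2+\sum_{t<t'}\mu_{jt}\mu_{jt'}\frac{(a_{t'}-a_t)^2}{a_ta_{t'}}\ge\mu_j^2+\frac{\mu_je_j}{4\ell^2}.$$

Since $\sum_j\mu_j=\sum_js_j=\Sigma$, the cost is at least

$$\Sigma+\sum_j\frac{g_j}{s_j},\qquad\text{where } g_j=u_j^2+\frac{\mu_je_j}{4\ell^2}.\tag{10}$$

Place item $j$ in a bin that maximizes $\mu_{jt}$. The total deviation from the targets is at most $\sum_j(u_j+2e_j)$, so this sum is at least $\Delta$.

Put $\lambda=2\Delta/(9M)<1/2$. If $\mu_j\ge s_j/2$, then $g_j\ge u_j^2+e_j\ge\lambda(u_j+2e_j)-\lambda^2/4$. Otherwise $e_j\le u_j$, and $g_j\ge3\lambda u_j-9\lambda^2/4\ge\lambda(u_j+2e_j)-9\lambda^2/4$. Hence

$$\sum_jg_j\ge\lambda\Delta-\frac{9\lambda^2M}{4}=\frac{\Delta^2}{9M}.$$

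The claim follows from (10) and $\Sigma\le Ms_{\max}$. □

We next need hard filling instances whose sizes are barely larger than the number of items. They come from Behrend's use of strict convexity [3] and from Beneš routing [4].

**Proposition 6** *Fix integers $d\ge3$ and $\kappa\ge1$. From a $d$-bounded formula with $n$ clauses one can construct, in polynomial time, a filling instance with $n\le M=O(n)$, $m=O(n)$ and all item sizes $\Theta(n^{1+4/\kappa})$. Its discrepancy is zero if the formula is satisfiable. It is at least $\nu/d$ if every assignment violates at least $\nu$ clauses.*

*Proof* Put $D=\lceil(3n)^{1/\kappa}\rceil$, and call the points of $\{1,\dots,D\}^\kappa$ *labels*. Give distinct labels to the variables and, separately, distinct labels to the clauses.

*Routing.* Every permutation $\pi$ of the labels is a product of $2\kappa-1$ permutations, each of which changes at most one coordinate of any label. This is clear for $\kappa=1$. For $\kappa>1$, form a bipartite multigraph with one edge for each label $x$, joining the last $\kappa-1$ coordinates of $x$ to those of $\pi(x)$. It is $D$-regular, so it splits into $D$ perfect matchings. Change the first coordinate of $x$ to the number of its matching, route each matching by induction, and then correct the first coordinate.

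For $a\le d$ and $b\le3$, consider the occurrences that are the $a$th of their variable and the $b$th in their clause. They match distinct variables with distinct clauses. Extend this matching to a permutation of the labels and route it. Each such occurrence $o$ then receives *tokens* $o_0,\dots,o_{2\kappa-1}$. Token $o_i$ has *colour* $(a,b,i)$ and carries the label reached after $i$ steps. A token is determined by its colour and label.

*Bins.* Each bin has a label and a list of *options*, which are sets of tokens.

- A variable has a bin with its label and one option for each truth value. The option consists of the tokens $o_0$ of the occurrences that this value makes false.
- An occurrence $o$ has a *link* bin for each $1\le i\le2\kappa-1$, with the label of $o_{i-1}$ and the options $\{o_{i-1}\}$ and $\{o_i\}$.
- A clause has a bin with its label and an option $\{o_{2\kappa-1}\}$ for each of its occurrences $o$.

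An option has at most $d$ tokens, with distinct colours and a common label. An empty option is given the label of its bin.

Write $\langle x\rangle=(x,\|x\|_2^2)$. The *shape* of a bin with label $x$ lists, for each option, its set of colours and the vector $\langle z\rangle-\langle x\rangle$, where $z$ is the option's label. This vector can be nonzero only for the second option of a link, where it is determined by one coordinate and its two values. So there are $O(D^2)$ shapes, which we number consecutively.

*Sizes.* To a token of colour $\chi$ and label $z$, and to a bin of shape number $\rho$ and label $x$, attach the vectors

$$(1,\ 0,\ 0,\ \mathbf e_\chi,\ \langle z\rangle)\qquad\text{and}\qquad(d+1,\ 1,\ \rho,\ \mathbf 0,\ (d+1)\langle x\rangle).$$

For each option create $2d+2$ copies of a *filler*, whose vector is that of the bin minus those of the option's tokens. The items are the tokens and the fillers.

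Bound the absolute values in each coordinate $i>1$ by a positive integer $L_i$. Take $L_i=\Theta(D^2)$ for the shape and the squared norm, $\Theta(D)$ for the $\kappa$ label coordinates, and $\Theta(1)$ otherwise. Convert vectors linearly into integers, using radix $8(d+1)L_i$ in coordinate $i$ and making the first coordinate most significant. Its place value is $\Gamma=\Theta(D^{\kappa+4})=\Theta(n^{1+4/\kappa})$. The other coordinates contribute at most $\Gamma/4$ in absolute value.

Thus all sizes and targets lie between $3\Gamma/4$ and $(d+5/4)\Gamma$, and an exactly filled bin holds at most $2d+2$ items. The sum of their vectors differs from the bin's vector by at most $(2d+3)L_i$ in coordinate $i$. This is less than the radix, so the two vectors are equal.

The copies of any one filler already exceed the target of its bin. We may therefore add one *garbage* bin with a positive target so that the totals agree.

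*Exact bins.* We claim that an exactly filled bin, other than the garbage bin, contains precisely the tokens of one of its options. Let its label be $x$. By the second coordinate it contains exactly one filler. This filler comes from an option with label $z'$ of a bin with label $x'$. By the third coordinate the two bins have the same shape. So our bin has an option with the same colours, whose label $z$ satisfies $\langle z\rangle-\langle x\rangle=\langle z'\rangle-\langle x'\rangle$.

By the colour coordinates, our bin contains one token of each of these colours and no others. Let their labels be $z_1,\dots,z_q$, where $q\le d$. The last coordinates give $\sum_i\langle z_i\rangle+(d+1)\langle x'\rangle-q\langle z'\rangle=(d+1)\langle x\rangle$, that is,

$$\sum_{i=1}^q\langle z_i\rangle+(d+1-q)\langle z'\rangle=(d+1)\langle z\rangle .$$

Strict convexity of the squared norm forces $z_i=z$ for all $i$. This proves the claim.

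*Discrepancy.* Given a satisfying assignment, let each variable bin take the option of its value. Let the links of false occurrences take their second options, and those of true occurrences their first. Let each clause take a true occurrence. These options are disjoint. With their fillers they fill the bins exactly, and the remaining items fill the garbage bin.

Conversely, take any assignment of items. Read a truth value from each exactly filled variable bin, and set the other variables arbitrarily. Suppose that the bins of a clause, of its variables and of its links are all exact. The clause bin holds some $o_{2\kappa-1}$. Going backward along the links of $o$, the first link holds $o_0$. So the variable bin does not hold $o_0$, and $o$ is true. Hence each violated clause involves an inexact bin. A bin is involved with at most $d$ clauses, and an inexact bin deviates from its target by at least 1. □

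**Theorem 3** *Let $M$ be part of the input.*

*(a) Problem (1)–(3) is strongly NP-hard. It has no fully polynomial time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*(b) Under ETH, it cannot be solved in time $2^{o(M)}|I|^{O(1)}$.*

*(c) Under ETH, for no $\gamma>0$ does it have an approximation scheme with running time $2^{O((1/\varepsilon)^{1/2-\gamma})}|I|^{O(1)}$.*

*Proof* Compose Propositions 6 and 5, for $n$ sufficiently large. The optimum is $\Sigma$ for satisfiable formulas and at least $(1+\zeta)\Sigma$ for unsatisfiable ones. Here $\zeta=\Delta^2/(9M^2s_{\max}^2)<1$, with $\Delta$ chosen below.

To obtain integer data, multiply all weights and times by $Q=\lceil8\max\{a_m^2,s_{\max}\}/\zeta\rceil$ and round up. Every cost is multiplied by a factor between $Q^2$ and $Q^2(1+\zeta/8)^2\le Q^2(1+\zeta/3)$. Since $(1+\zeta/3)^2<1+\zeta$, a $(1+\zeta/3)$-approximate solution decides satisfiability.

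For (a) and (b), use (F1) with $\kappa=1$, $\ell=m$ and $\Delta=1$. The last choice is valid because the discrepancy is an integer. The sizes are $\Theta(n^5)$, so $8\ell^2\le\min_js_j$. The number of clients, all numerical data and $1/\zeta$ are polynomial in $n$, while $M=O(n)$. Both statements follow.

For (c) we may assume $\gamma<1/2$. Use (F2) with $\kappa=\lceil2/\gamma\rceil$, $\ell=\lfloor\sqrt n\rfloor$ and $\Delta=\gamma_0n/d$. Again $8\ell^2\le\min_js_j$. The instance has length $2^{O(\sqrt n)}$, and $\varepsilon=\zeta/3=\Theta(n^{-2-8/\kappa})$. Since $(1+4/\kappa)(1-2\gamma)\le1-4\gamma^2$, the assumed scheme decides satisfiability in time

$$2^{O(n^{1-4\gamma^2}+\sqrt n)} .$$

As $n\le n_0\log^{O(1)}n_0$, this is $2^{o(n_0)}$, which contradicts (F1). □

## 4 Conclusions

Problem (1)–(3) admits an efficient polynomial time approximation scheme for any number of servers, with no assumption on weights or speeds. The scheme rests on an exchange argument: merging two blocks with similar completion times frees a server, and all blocks on later servers can then move one place up. Optimality against this move limits how the cost can be spread over the servers.

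For fixed $M$, an exact solution takes $O(N\log N)$ operations. For unbounded $M$ the problem is strongly NP-hard. Under ETH, the exponential factors are $2^{\Theta(M)}$ for exact solution and $2^{(1/\varepsilon)^{1/2\pm o(1)}}$ for approximation. All these are worst-case bounds, and the algorithms have not been tested experimentally. It remains open whether the base 2 in Theorem 1, or the factor $\log^2(1/\varepsilon)$ in Theorem 2, can be reduced.
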